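\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Optimal Global Acceleration via Heavy Ball Momentum\\ in Convex and Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyak's Heavy Ball method accelerates gradient descent on quadratics, but several lower bounds show that it cannot match Nesterov's method on all smooth convex functions. We prove that a Lipschitz Hessian removes the obstruction, provided the momentum parameter is increased gradually. With a constant step size and the momentum $\beta_t=1-r/(t+2r)$, the last iterate of Heavy Ball has error $O(1/t^2)$ on every convex or quasar-convex function with a minimizer and a locally Lipschitz Hessian. Under quadratic growth, capping the momentum gives $O(\sqrt\kappa\log(1/\delta))$ iterations to reach error $\delta$. The best previous bound under the same smoothness, from a fixed initial distance, scales as $\kappa^{3/4}$. We then give a general condition, which allows saddle points and spurious local minima, under which the same square-root speedup holds in non-convex optimization. We verify it for cubic-regularized minimization with an indefinite matrix. For that problem Heavy Ball finds the global minimum at the optimal rates of Krylov subspace methods, up to constants and a logarithm, whereas its known advantage over gradient descent was a factor of about two. The method uses no restarts, line search, averaging or eigenvector computation.
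\end{abstract}

\section{Introduction}

The Heavy Ball method of \citet{P64} is the standard way of adding momentum to gradient descent in machine learning. On a convex quadratic it replaces the condition number in the iteration count by its square root. Away from quadratics, much of the theory is negative. The tuning that is best for quadratics can cycle on a strongly convex function \citep{LRP16}. No constant choice of parameters accelerates on all smooth strongly convex functions \citep{GTD25,FHDA26}, and there are lower bounds for time-varying parameters as well \citep{MZ26}.

\citet{WA20} asked for non-convex problems on which Heavy Ball provably reaches a global optimum faster than gradient descent. One of their examples is the cubic-regularized problem
\begin{equation}\label{eq:cubic}
\min_{w\in\reals^d} f(w):=\tfrac12w^\top Aw+b^\top w+\tfrac\rho3\|w\|^3,
\end{equation}
where $\rho>0$ and $A$ is symmetric and may be indefinite. This is the subproblem in the method of \citet{NP06}. They showed that momentum reduces a bound on the time to reach a benign region by a factor of about $1+\beta\le2$. Their convergence result assumes that the iterates then remain in that region. They conjectured that momentum helps on other problems with a similar structure.

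In this paper we show that Heavy Ball obtains the full square-root speedup, globally, on convex problems and on a class of non-convex problems that contains (\ref{eq:cubic}). All results concern the following method.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1: Heavy Ball (HB).}\\
Required: a step size $\eta>0$ and a non-decreasing sequence $\beta_t\in[\frac12,1)$. Set $w_{-1}=w_0$.\\
For $t=0,1,2,\dots$: \quad $w_{t+1}=w_t-\eta\nabla f(w_t)+\beta_t(w_t-w_{t-1})$.}}
\medskip

The first result (Theorem~\ref{thm:convex}) is about convex and quasar-convex functions. Suppose that $f$ is convex, that its Hessian is bounded by $L$ and is $M$-Lipschitz, and that $\|w_0-w_*\|\le R$. With $\eta=1/(8L+2MR)$ and $\beta_t=1-20/(t+40)$, we obtain
\[
f(w_t)-f(w_*)\le\frac{400\,(4L+MR)R^2}{(t+40)^2}\qquad\text{for all }t\ge0 .
\]
No first-order method has a better dimension-free rate in $t$, even on quadratics.

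The second result (Theorem~\ref{thm:guide}) removes convexity. It starts from a certificate, which we call a guide, that gradient flow reduces an error $\eps$ by a constant factor in time about $R^2/\eps$. For gradient descent this corresponds to $R^2/(\eta\eps)$ iterations. We show that the same certificate makes HB do so in about $\sqrt{R^2/(\eta\eps)}$ iterations.

The third result (Theorem~\ref{thm:cubic}) constructs guides for (\ref{eq:cubic}). It gives a global $\tilde O(1/t^2)$ rate that involves no eigenvalue gap, and an accelerated linear rate.

The reason an increasing momentum works can be stated briefly. HB has a discrete energy. In a step of length $\|\Delta\|$, friction removes about $(1-\beta_t)\|\Delta\|^2/\eta$ of it, and the variation of the Hessian adds at most $M\|\Delta\|^3/12$. Friction wins if $\|\Delta\|\lesssim(1-\beta_t)/(\eta M)$. With a constant $\beta$ near one, the early steps are too long unless $\eta$ is very small. But a method that converges at the rate $1/t^2$ takes steps of length $O(R/t)$, and these are short enough when $1-\beta_t\asymp1/t$. The accelerated rate and the decrease of the energy can therefore be proved together by induction. In the non-convex case, the same bound on the steps keeps the iterate from swinging back across a saddle.

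\section{More related works}

\noindent\textbf{Heavy Ball on convex problems:}
For a Lipschitz gradient alone, \citet{GFJ15} prove an $O(1/t)$ rate, and \citet{HZ26} obtain $O(t^{-3/2})$ with randomized schedules. The closest work to Theorem~\ref{thm:convex} is \citet{O26}, which follows \citet{MJ21} in using a modified energy. With constant parameters and strong convexity, it proves $O(\kappa^{3/4})$ iterations for a Lipschitz Hessian and $O(\sqrt\kappa\log\kappa)$ for analytic functions. It also shows that constant parameters cannot avoid the logarithm. Our Lemma~\ref{lem:energy} adapts the energy estimate used there to a varying momentum. Bounding the energy error by the trapezoidal rule also appears in \citet{MT25}. The Lyapunov function in Theorem~\ref{thm:convex} is a discrete relative of the one in \citet{SBC16}, and the form of the schedule goes back to \citet{N83}.

\smallskip
\noindent\textbf{Heavy Ball on non-convex problems:}
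Acceleration is known near a set of minimizers under the Polyak--{\L}ojasiewicz inequality \citep{KW24}, and for wide networks that remain near their initialization \citep{WLA21}. For finding stationary points, the rate $O(\eps^{-7/4})$ is attained by restarted variants \citep{LL23,MT25} and by the differential equation \citep{OMT24}. Quasar-convex functions have been handled by Nesterov-type methods with a line search \citep{HSS20} or with random parameters \citep{WW23}. Pairing the velocity with an auxiliary vector field, as we do in Theorem~\ref{thm:guide}, is a classical way to prove instability in mechanics (see e.g.\ \citealp{Pa95}).

\smallskip
\noindent\textbf{Cubic-regularized problem:}
\citet{CD19} show that gradient descent solves (\ref{eq:cubic}) globally at the unaccelerated rates. Tracking the coordinate along the bottom eigenvector of $A$ is their idea, and \citet{WA20} carry it over to HB. \citet{CD18} prove accelerated rates for Krylov subspace methods, together with matching lower bounds for deterministic first-order methods. Another route to acceleration computes the least eigenvalue of $A$ and then solves a convex reformulation \citep{JYZ21}.

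\section{Convex and quasar-convex problems}

\subsection{Preliminaries}

Throughout, $f:\reals^d\to\reals$ is twice continuously differentiable and bounded below, and $F:=f-\inf f$. We write
\[
F_t:=F(w_t),\quad g_t:=\nabla f(w_t),\quad \Delta_t:=w_t-w_{t-1},\quad K_t:=\|\Delta_t\|^2/\eta,\quad \gamma_t:=1-\beta_t .
\]
The update reads $\Delta_{t+1}=\beta_t\Delta_t-\eta g_t$. We call $\gamma_t$ the friction. Define the energy
\[
E_t:=F_t+\frac{\beta_t(1+\beta_t)}4K_t-\frac{\beta_t}2\ip{g_t}{\Delta_t}.
\]
Note that $K_0=0$ and $E_0=F_0$.

\begin{lemma}\label{lem:energy}
(a) If $\eta\|g_t\|^2\le F_t/4$, then
\[
7F_t+K_t\le8E_t\le9F_t+5K_t\qquad\text{and}\qquad\sqrt{K_{t+1}}\le\sqrt{K_t}+\tfrac12\sqrt{F_t}.
\]
(b) Suppose that on the segment $[w_t,w_{t+1}]$ the Hessian has norm at most $1/(8\eta)$ and is $M$-Lipschitz. If $\eta M\|\Delta_{t+1}\|\le5\gamma_{t+1}$, then
\begin{equation}\label{eq:descent}
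E_{t+1}\le E_t-\tfrac12\gamma_{t+1}K_{t+1}.
\end{equation}
\end{lemma}

The lemma does not use convexity. Its proof is in Appendix~\ref{app:energy}.

\subsection{Main results}

\begin{theorem}\label{thm:convex}
Let $w_*$ be a global minimizer, let $R>0$ satisfy $R\ge\|w_0-w_*\|$, and let $\vartheta\in(0,1]$. Suppose that on the ball of radius $14R$ around $w_*$ the Hessian has norm at most $L$ and is $M$-Lipschitz, and that
\begin{equation}\label{eq:quasar}
\ip{\nabla f(w)}{w-w_*}\ge\vartheta F(w).
\end{equation}
Take $\eta\le1/(8L+2MR)$, $r\ge20/\vartheta$ and $\beta_t=1-\frac r{t+2r}$.

(a) For all $t\ge0$, HB satisfies
\[
F(w_t)\le\frac{r^2R^2}{2\eta(t+2r)^2}.
\]

(b) Suppose also that $F(w)\ge\frac\mu2\|w-w_*\|^2$ on the ball, where $\mu>0$. Let $t_1\le r/\sqrt{\eta\mu}$ be the first time with $\gamma_{t_1}\le\sqrt{\eta\mu}$, and keep $\beta_t=\beta_{t_1}$ from then on. Then, for all $t\ge t_1$,
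\[
F(w_t)\le6\mu R^2\exp\big(-\tfrac1{12}\vartheta\sqrt{\eta\mu}\,(t-t_1)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:convex}.

\smallskip
\noindent\textbf{Remark 1:}
Convex functions satisfy (\ref{eq:quasar}) with $\vartheta=1$. Smoothness is needed only on a ball. Hence HB has the rate $O(1/t^2)$ on every $C^3$ convex function with a minimizer, for every sufficiently small constant step size. Quadratics have $M=0$, so the classical lower bounds \citep{NY83} show that, for $\vartheta=1$ and the largest allowed step size, both iteration counts are optimal up to a factor $O(\sqrt{1+MR/L})$.

\smallskip
\noindent\textbf{Remark 2:}
To halve the error of a strongly convex function, \citet{O26} needs on the order of $\sqrt{(L+M\sqrt{F_0/\mu})/\mu}$ iterations. Part (b) replaces $\sqrt{F_0/\mu}$ by $\|w_0-w_*\|$, which is at most $\sqrt{2F_0/\mu}$. For fixed $L$, $M$ and $R$, the worst case improves from $\kappa^{3/4}$ to $\sqrt\kappa$, where $\kappa=L/\mu$.

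\smallskip
\noindent\textbf{Remark 3:}
Condition (\ref{eq:quasar}) is known as quasar-convexity. A standard non-convex example is the loss $\frac1{2n}\sum_i(\phi(x_i^\top w)-\phi(x_i^\top w_*))^2$ of a neuron with a smooth activation satisfying $0<c\le\phi'\le1$. It satisfies (\ref{eq:quasar}) with $\vartheta=\min\{1,2c\}$ for arbitrary inputs $x_i$.

\section{Entering a benign region faster}

\subsection{Guides}

Inequality (\ref{eq:quasar}) fails in a curved valley and at every suboptimal critical point. We relax it in two ways. We replace $w-w_*$ by a Lipschitz vector field, which can follow a valley. We also add a term with a pole, which need not vanish as the gradient does.

\begin{definition}\label{def:guide}
Let $\eps,R>0$ and $\vartheta\in(0,1]$, and put $S:=\{w:F(w)\le\eps\}$. Let $u:\reals^d\to\reals$ be convex and differentiable. Let $V:S\to\reals^d$ be $R^{-2}$-Lipschitz with $\|V\|\le R^{-1}$. For $w\in S$ with $u(w)>0$, set
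\[
G(w):=\Big\langle\nabla f(w),\;V(w)-\frac{\nabla u(w)}{u(w)}\Big\rangle .
\]
The pair $(u,V)$ is an \emph{$(\eps,R,\vartheta)$-guide} if, at all such points,
\[
G(w)\ge-\frac{\eps}{R^2},\qquad\text{and}\qquad G(w)\ge\frac{\vartheta\eps}{R^2}\quad\text{whenever }F(w)\ge\frac\eps{512}.
\]
\end{definition}

No inequality is required where $u\le0$, so that region may contain saddle points and spurious minima. One may think of $u$ as the coordinate along an escape direction.

Along gradient flow we have $\frac d{dt}\log u\ge G-\|\nabla f\|/R$ and $\int\|\nabla f\|^2dt\le\eps$. So if $\log u$ can increase by at most $\ell$, the flow reaches $F\le\eps/512$ in time $O\big((\ell/\vartheta+\vartheta^{-2})R^2/\eps\big)$. The next theorem gives the same bound for HB, with $R^2/(\eta\eps)$ iterations replaced by the square root.

\subsection{Main results}

Write $a_t:=u(w_t)$ and, when $a_t>0$, write $y_t:=1-a_{t-1}/a_t$ for its relative growth.

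\begin{theorem}\label{thm:guide}
Let $(u,V)$ be an $(\eps,R,\vartheta)$-guide. Suppose that on the ball of radius $R$ around each point of $S$, the Hessian has norm at most $1/(8\eta)$ and is $1/(\eta R)$-Lipschitz. Let $\ell\ge0$, and suppose that
\[
\gamma:=\frac{1000\sqrt{\eta\eps}}R\le\frac12,\qquad
t_1-t_0\ge\frac{10^8}\gamma\Big(\frac\ell\vartheta+\frac1{\vartheta^2}\Big),\qquad
\frac\gamma2\le\gamma_t\le\gamma\quad(t_0\le t\le t_1).
\]
Assume that $w_{t_0}\in S$, $E_{t_0}\le\eps/4$, $a_{t_0}>0$ and $y_{t_0}\ge-\gamma/32$. Then for $t_0\le t\le t_1$ we have
\[
\tfrac78F_t\le E_t\le\eps/4,\qquad a_t>0,\qquad y_t\ge-\gamma/16 .
\]
Moreover $y_{t_1}\ge-\gamma/64$, and
\[
\text{either}\qquad E_{t_1}\le\eps/256\qquad\text{or}\qquad a_{t_1}>e^\ell a_{t_0}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:guide}. It starts from the dynamics
\[
a_{t+1}\ge(1+\theta_t)a_t+\beta_t(a_t-a_{t-1})
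\]
that \citet{WA20} studied for a constant $\theta>0$. Here $\theta_t$ can change sign, and its oscillation can be much larger than its mean. The field $V$ identifies the oscillating part, which we then subtract.

When the second alternative is impossible, the conclusions at $t_1$ supply the assumptions for the next application, with the friction halved. The momentum is never reset. The case $u\equiv1$ gives the following statement.

\begin{corollary}\label{cor:field}
Suppose that $F_0>0$ and that on $S_0:=\{F\le4F_0\}$ there is a $1$-Lipschitz field $W$ with $\|W\|\le R$ and $\ip{\nabla f}W\ge\vartheta F$, where $\vartheta\in(0,1]$. Let $\eta$ satisfy the Hessian conditions of Theorem~\ref{thm:guide} around $S_0$, and suppose that $\gamma_0:=2000\sqrt{\eta F_0}/R\le\frac12$. There is an absolute constant $C$ such that, with $N:=\lceil C/(\vartheta^2\gamma_0)\rceil$ and $\gamma_t=\gamma_0N/(t+N)$,
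\[
F(w_t)=O\Big(\frac{R^2}{\vartheta^4\eta t^2}\Big)\qquad\text{for all }t\ge1.
\]
\end{corollary}

\begin{proof}
Let $\eps_j=4^{1-j}F_0$. The pair $(1,W/R^2)$ is an $(\eps_j,R,\vartheta/512)$-guide for every $j\ge0$, and the corresponding friction is $2^{-j}\gamma_0$. Apply Theorem~\ref{thm:guide} with $\ell=0$ on the successive intervals $[(2^j-1)N,(2^{j+1}-1)N]$. On the $j$th interval, $F_t\le\eps_j\le16F_0N^2/t^2$.
\end{proof}

\noindent\textbf{Remark 4:}
The corollary covers hidden convexity \citep{FHH23}. Let $f=h\circ\Phi$ have a minimizer $w_*$, where $h$ is convex and the Jacobian $D\Phi$ is onto. The field $D\Phi(w)^+(\Phi(w)-\Phi(w_*))$ has inner product at least $F(w)$ with $\nabla f(w)$. If it is bounded and $\Lambda$-Lipschitz on $S_0$ with $\Lambda\ge1$, we may divide it by $\Lambda$ and take $\vartheta=1/\Lambda$. No lower bound on the curvature of $h$ is needed.

\section{Cubic-regularized problem}

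\subsection{Notations}

Let $\lambda_1$ be the least eigenvalue of $A$ and $v_1$ a corresponding unit eigenvector. Write $w^{(1)}:=\ip w{v_1}$, and choose the sign of $v_1$ so that $b^{(1)}\le0$. A point $w_*$ is a global minimizer of (\ref{eq:cubic}) if and only if
\[
A_*:=A+\rho\|w_*\|I\succeq0\qquad\text{and}\qquad A_*w_*=-b
\]
\citep{NP06,CD19}. Let $\mu:=\lambda_1+\rho\|w_*\|$ be the least eigenvalue of $A_*$. It is positive when $b^{(1)}\ne0$. For a point $w$, put
\[
e:=w-w_*,\qquad s:=\rho(\|w\|-\|w_*\|),\qquad \sigma:=\lambda_1+\rho\|w\|=\mu+s .
\]
Expanding $f$ gives the identities of \citet{CD19},
\begin{equation}\label{eq:ident}
\nabla f(w)=A_*e+sw,\qquad
F(w)=\tfrac12e^\top A_*e+\tfrac\rho6(\|w\|-\|w_*\|)^2(\|w_*\|+2\|w\|).
\end{equation}

\subsection{Reaching the global minimum at the optimal rate}

\begin{theorem}\label{thm:cubic}
There are absolute constants $c,C>0$ for which the following holds. Suppose that $b^{(1)}\neq0$ and $w_0^{(1)}b^{(1)}\le0$; for example, $w_0=0$. Let $L\ge\|A\|_2+\rho\max\{\|w_*\|,\|w_0\|\}$ and $\eta=c/L$, and let $r$ be an integer with
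\[
r\ge C\Big(1+\log\frac{L^2}{\rho|b^{(1)}|}\Big).
\]

(a) With $\beta_t=1-\frac r{t+2r}$, HB on (\ref{eq:cubic}) satisfies, for all $t\ge1$,
\[
f(w_t)-f(w_*)\le\frac{CLr^2}{t^2}\Big(\|w_*\|+\frac{CLr^2}{\rho t^2}\Big)^2 .
\]
In particular, for $0<\delta\le\rho\|w_*\|^3$ the error is at most $\delta$ after $O\big(r\sqrt{L\|w_*\|^2/\delta}\big)$ iterations.

(b) Let $0<\bar\mu\le\mu$ and $\beta_t=1-\max\big\{\frac r{t+2r},\frac1{70}\sqrt{\bar\mu/L}\big\}$. For any $\delta>0$, the error is at most $\delta$ for all
\[
t\ge C\sqrt{\frac L{\bar\mu}}\left(r+\log\Big(1+\frac{\bar\mu(\|w_*\|+\bar\mu/\rho)^2}\delta\Big)\right).
\]
\end{theorem}

Up to logarithms, the bounds of \citet{CD19} for gradient descent are $L\|w_*\|^2/\delta$ and $L/\mu$. Theorem~\ref{thm:cubic} takes the square root of each. By the lower bounds of \citet{CD18}, no deterministic first-order method improves either exponent in high dimension.

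The proof is in Appendix~\ref{app:cubic}, and we describe its starting point here. Since $2\ip we=\|w\|^2-\|w_*\|^2+\|e\|^2$ and $A_*\succeq\mu I$, the identities (\ref{eq:ident}) give
\begin{equation}\label{eq:key}
\ip{\nabla f(w)}e-\tfrac\sigma2\|e\|^2
=e^\top\big(A_*-\tfrac\mu2I\big)e+\tfrac\rho2(\|w\|-\|w_*\|)^2(\|w\|+\|w_*\|)\ge F(w).
\end{equation}
So (\ref{eq:quasar}) can fail only when $\sigma<0$. In that case $w^{(1)}$ grows at the rate $-\sigma$, because $\ip{\nabla f}{v_1}=\sigma w^{(1)}-|b^{(1)}|$. With $u=w^{(1)}$ and $V=2e/\|e\|^2$, the two occurrences of $\sigma$ cancel and $G\ge2F/\|e\|^2$. The remaining work is to remove the singularity of this field at $w_*$ while keeping the cancellation.

\smallskip
\noindent\textbf{Remark 5:}
If $b^{(1)}=0$ and $w_0=0$, the iterates never leave the hyperplane orthogonal to $v_1$, so some condition on $b^{(1)}$ is necessary. The usual remedy is a tiny random perturbation of $b$ \citep{CD19}. Its size and the dimension enter Theorem~\ref{thm:cubic} through the logarithm in $r$. Computing a top eigenvector of a nonzero matrix $B\succeq0$ is the case $A=-B$ and $b=0$.

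\section{Discussion and conclusion}

A Lipschitz Hessian and a gradually increasing momentum suffice for HB to attain Nesterov's rate on convex functions. The same holds on non-convex problems that admit guides. Theorem~\ref{thm:guide} is thus a precise form of the conjecture of \citet{WA20}, with a square-root gain in place of a constant factor.

The results have limits. The constants in Theorems~\ref{thm:guide} and~\ref{thm:cubic} are very large, and we have not tried to reduce them. The linear rates need a lower bound on $\mu$. A guide tracks a single escape coordinate, so we do not cover general strict-saddle problems, or finite-sample phase retrieval from a random start. We also do not know whether the dependence on $MR$ in Theorem~\ref{thm:convex} is the best possible for HB.

\appendix

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

(a) The assumption gives $|\ip{g_t}{\Delta_t}|\le\frac12\sqrt{F_tK_t}\le\frac14(F_t+K_t)$. Therefore
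\[
(8-\beta_t)F_t+\beta_t(1+2\beta_t)K_t\le8E_t\le(8+\beta_t)F_t+\beta_t(3+2\beta_t)K_t,
\]
and the first claim follows from $\frac12\le\beta_t\le1$. The second follows from $\|\Delta_{t+1}\|\le\|\Delta_t\|+\eta\|g_t\|$.

(b) Write $\Delta,\beta,\gamma,g$ for the quantities at time $t$, and use primes for time $t+1$. For $\phi(x):=f(w_t+x\Delta')$, integration by parts gives
\[
\phi(1)-\phi(0)-\tfrac12\big(\phi'(0)+\phi'(1)\big)=\int_0^1(\tfrac12-x)\big(\phi''(x)-\phi''(\tfrac12)\big)dx\le\frac M{12}\|\Delta'\|^3 .
\]
Also $\frac12(g+g')=(1-\frac{\beta'}2)g+\frac{\beta'}2g'+\frac{\gamma'}2(g'-g)$. Hence
\[
F_{t+1}-F_t-\tfrac{\beta'}2\ip{g'}{\Delta'}\le\big(1-\tfrac{\beta'}2\big)\ip g{\Delta'}+\big(\tfrac1{16}+\tfrac5{12}\big)\gamma'K_{t+1}.
\]
The last coefficient is less than $\frac12$. We insert this bound into $E_{t+1}-E_t$ and substitute $\eta g=\beta\Delta-\Delta'$:
\begin{align*}
\eta\big(E_{t+1}-E_t-\tfrac12\gamma'K_{t+1}\big)
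&\le\big\langle\beta\Delta-\Delta',\,(1-\tfrac{\beta'}2)\Delta'+\tfrac\beta2\Delta\big\rangle
+\tfrac{\beta'(1+\beta')}4\|\Delta'\|^2-\tfrac{\beta(1+\beta)}4\|\Delta\|^2\\
&=\tfrac{\beta\gamma'}2\ip\Delta{\Delta'}-\tfrac{\beta\gamma}4\|\Delta\|^2-\gamma'\big(1+\tfrac{\beta'}4\big)\|\Delta'\|^2 .
\end{align*}
Since $\gamma'\le\gamma$ and $\beta\le\beta'$, we have $\frac{\beta\gamma'}2\ip\Delta{\Delta'}\le\frac{\beta\gamma}4\|\Delta\|^2+\frac{\beta'\gamma'}4\|\Delta'\|^2$. So the right side is at most $-\gamma'\|\Delta'\|^2=-\eta\gamma'K_{t+1}$, which proves (\ref{eq:descent}). \qed

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Let $e_t:=w_t-w_*$ and $\psi_t:=\frac12\|e_t\|^2$. Suppose that $\|e_t\|\le7R$. Then $\|g_t\|\le7LR$, so $w_t-g_t/L$ lies in the ball of radius $14R$. The descent lemma gives $\|g_t\|^2\le2LF_t$, and so Lemma~\ref{lem:energy}(a) applies at time $t$. Expanding $\psi_{t\pm1}$ around $w_t$ and using (\ref{eq:quasar}), we also get
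\begin{equation}\label{eq:virial}
\begin{split}
\psi_{t+1}-\psi_t-\beta_t(\psi_t-\psi_{t-1})
&=-\eta\ip{g_t}{e_t}+\tfrac\eta2(K_{t+1}+\beta_tK_t)\\
&\le\eta\big(-\vartheta F_t+\tfrac12K_t+\tfrac12K_{t+1}\big).
\end{split}
\end{equation}

\subsection{Increasing momentum}

We prove by induction on $T$ that $\|e_t\|\le7R$ for $t\le T$ and that (\ref{eq:descent}) holds for $t<T$. This is clear for $T=0$. Assume it for some $T\ge0$. Put $m_t:=2+t/r$, so that $m_t=1/\gamma_t$, and define
\[
\Psi_t:=m_{t-1}(\psi_t-\psi_{t-1})+(1-\tfrac1r)\psi_{t-1}.
\]
The difference $\Psi_{t+1}-\Psi_t$ equals $m_t$ times the left side of (\ref{eq:virial}). Next, $m_{t+1}^2-m_t^2\le2.1\,m_t/r\le\vartheta m_t/9$. For $t<T$, Lemma~\ref{lem:energy} therefore gives
\[
8m_{t+1}^2E_{t+1}-8m_t^2E_t\le m_t(\vartheta F_t+K_t)-4m_{t+1}K_{t+1}.
\]
So from time $t$ to time $t+1$, the quantity $8\eta m_t^2E_t+\Psi_t$ increases by at most $\eta(\frac32m_tK_t-\frac72m_{t+1}K_{t+1})$. Since $K_0=0$, these increments have a non-positive sum over $t<T$. Using $F_0\le LR^2/2$, we obtain
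\[
8\eta m_T^2E_T+\Psi_T\le32\eta F_0+\tfrac12R^2\le\tfrac52R^2 .
\]
Let $x:=m_T\|\Delta_T\|$ and $z:=\|e_{T-1}\|$. From $\psi_T-\psi_{T-1}\ge\ip{e_{T-1}}{\Delta_T}$ and $r\ge20$, we get $\Psi_T\ge-xz+0.475z^2$. Hence
\[
7\eta m_T^2F_T+\big(x^2-xz+0.475z^2\big)\le\tfrac52R^2 .
\]
The quadratic form is at least $\frac9{19}x^2$ and at least $0.225z^2$. Thus
\begin{equation}\label{eq:bounds}
\eta m_T^2F_T\le0.36R^2,\qquad m_T\|\Delta_T\|\le2.3R,\qquad\|e_{T-1}\|\le3.4R .
\end{equation}
Lemma~\ref{lem:energy}(a) now gives $\|\Delta_{T+1}\|\le2.6R\gamma_T$. As $\gamma_T\le\frac12$, it follows that $\|e_{T+1}\|\le7R$. Also $\eta M\|\Delta_{T+1}\|\le1.3\gamma_T\le5\gamma_{T+1}$, so (\ref{eq:descent}) holds at $t=T$. This completes the induction. The first bound in (\ref{eq:bounds}) implies part (a).

\subsection{Constant momentum}

We have $\mu\le L$, so $\sqrt{\eta\mu}\le8^{-1/2}<\gamma_0$ and $t_1\ge1$. Thus $\gamma:=\gamma_{t_1}$ satisfies $\frac{40}{41}\sqrt{\eta\mu}\le\gamma\le\sqrt{\eta\mu}$. Put $m:=1/\gamma$. For $t\ge t_1$ define
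\[
\tilde\Psi_t:=m(\psi_t-\psi_{t-1})+\psi_{t-1},\qquad \Phi_t:=8\eta m^2E_t+\tilde\Psi_t+2\eta mK_t .
\]
Since $\ip{e_{t-1}}{\Delta_t}\le\psi_t-\psi_{t-1}\le\ip{e_t}{\Delta_t}$, we have
\[
-\tfrac12m^2\|\Delta_t\|^2\le\tilde\Psi_t\le\|e_t\|^2+\tfrac12m^2\|\Delta_t\|^2 .
\]
If $\|e_t\|\le7R$, then $\|e_t\|^2\le2F_t/\mu\le2\eta m^2F_t$. With Lemma~\ref{lem:energy}(a) and $m\ge2$, this gives
\begin{equation}\label{eq:Phi}
\eta m^2\big(7F_t+\tfrac12K_t\big)\le\Phi_t\le\eta m^2\big(11F_t+\tfrac{13}2K_t\big).
\end{equation}
By (\ref{eq:bounds}), $\Phi_{t_1}\le39R^2$.

Suppose that $\|e_t\|\le7R$ and $\Phi_t\le39R^2$. Then (\ref{eq:Phi}) gives $\|e_t\|\le3.4R$. By Lemma~\ref{lem:energy}(a) and the Cauchy--Schwarz inequality, $m^2\|\Delta_{t+1}\|^2\le(2+\frac1{28})\Phi_t\le81R^2$. So $\|e_{t+1}\|\le7R$ and $\eta M\|\Delta_{t+1}\|\le5\gamma$. We may therefore combine (\ref{eq:descent}) and (\ref{eq:virial}):
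\[
\Phi_{t+1}-\Phi_t\le-\eta m\big(\vartheta F_t+\tfrac32K_t+\tfrac32K_{t+1}\big)\le-\frac{\vartheta\gamma}{11}\Phi_t .
\]
By induction this holds for all $t\ge t_1$. Hence $F_t\le\frac{39}7\mu R^2(1-\vartheta\gamma/11)^{t-t_1}$, which implies part (b). \qed

\section{Proof of Theorem~\ref{thm:guide}}\label{app:guide}

Put $\zeta:=\sqrt{\eta\eps}/R=\gamma/1000$ and $N:=t_1-t_0$, and let $k_t:=\|\Delta_t\|^2/R^2=\zeta^2K_t/\eps$.

\subsection{The energy decreases}

Let $w\in S$ and $g=\nabla f(w)$. If $8\eta\|g\|>R$, a step of length $R$ along $-g$ would decrease $f$ by more than $R^2/(16\eta)>\eps$, which is impossible. So $w-8\eta g$ lies within distance $R$ of $w$, and the descent lemma gives $4\eta\|g\|^2\le F(w)$. Thus Lemma~\ref{lem:energy}(a) applies at every iterate in $S$.

Suppose that $t<t_1$, $w_t\in S$ and $E_t\le\eps/4$. Then $7F_t+K_t\le2\eps$, and so $K_{t+1}\le\frac{29}{28}(7F_t+K_t)\le\frac94\eps$. This means that $\|\Delta_{t+1}\|\le\frac32\zeta R$. Therefore Lemma~\ref{lem:energy}(b) applies, and
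\[
F_{t+1}\le F_t+\tfrac12\sqrt{F_tK_{t+1}}+\tfrac1{16}K_{t+1}<\eps .
\]
By induction, $w_t\in S$ and $\frac78F_t\le E_t\le\eps/4$ for $t_0\le t\le t_1$, and $E_t$ is non-increasing. Summing (\ref{eq:descent}) gives $\sum_{t=t_0+1}^{t_1}K_t\le\eps/\gamma$. Hence
\begin{equation}\label{eq:k}
k_t\le2\zeta^2,\qquad\sum_{t=t_0}^{t_1}k_t\le\frac{2\zeta^2}\gamma .
\end{equation}

\subsection{The escape coordinate stays positive}

Let $p_t:=\ip{\Delta_t}{V(w_t)}$, so that $p_t^2\le k_t$. Let $h_t:=\vartheta\zeta^2$ if $F_t\ge\eps/512$, and $h_t:=-\zeta^2$ otherwise. By Definition~\ref{def:guide}, $\eta G(w_t)\ge h_t$ whenever $a_t>0$. Define a scalar sequence by
\begin{equation}\label{eq:z}
z_{t_0}:=-\frac\gamma{30},\qquad z_{t+1}:=(\beta_t-4z_t)z_t+q_t,\qquad q_t:=h_t-\tfrac12|h_t|-14k_{t+1}.
\end{equation}
By (\ref{eq:k}), $|q_t|\le30\zeta^2$. As long as $|z_t|\le\gamma/16$,
\begin{equation}\label{eq:coef}
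0<1-\tfrac54\gamma\le\beta_t-4z_t\le1-\tfrac14\gamma .
\end{equation}
Induction therefore gives, for all $t_0\le t\le t_1$,
\begin{equation}\label{eq:zbound}
|z_t|\le(1-\tfrac14\gamma)^{t-t_0}\frac\gamma{30}+\frac{120\zeta^2}\gamma\le\frac\gamma{29}.
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
a_t>0\qquad\text{and}\qquad y_t\ge z_t+p_t\qquad(t_0\le t\le t_1).
\end{equation}
This holds at $t_0$, because $\gamma/32+\sqrt2\zeta\le\gamma/30$. Suppose that it holds at some $t<t_1$. Convexity of $u$ gives $a_{t+1}\ge a_t+\ip{\nabla u(w_t)}{\Delta_{t+1}}$ and $\ip{\nabla u(w_t)}{\Delta_t}\ge a_t-a_{t-1}$. Using the update rule twice, and then the Lipschitz bound on $V$,
\begin{align*}
\frac{a_{t+1}}{a_t}
&\ge1+\beta_ty_t+\eta G(w_t)-\eta\ip{g_t}{V(w_t)}\\
&=1+\beta_t(y_t-p_t)+\eta G(w_t)+\ip{\Delta_{t+1}}{V(w_t)}\\
&\ge1+x,\qquad\text{where }x:=\beta_tz_t+h_t+p_{t+1}-k_{t+1}.
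\end{align*}
We have $|x|\le\frac12$. So $a_{t+1}>0$ and $y_{t+1}\ge x/(1+x)\ge x-2x^2$. Moreover,
\[
2x^2\le4z_t^2+12\big(h_t^2+p_{t+1}^2+k_{t+1}^2\big)\le4z_t^2+\tfrac12|h_t|+13k_{t+1}.
\]
Comparing with (\ref{eq:z}) gives $y_{t+1}\ge z_{t+1}+p_{t+1}$, which proves (\ref{eq:claim}).

Now (\ref{eq:zbound}) and $|p_t|\le\sqrt2\zeta$ give $y_t\ge-\gamma/16$. Since $\gamma N\ge4$, they also give $y_{t_1}\ge-\gamma(e^{-1}/30+0.002)\ge-\gamma/64$.

\subsection{The escape coordinate grows unless the energy drops}

Suppose that $E_{t_1}>\eps/256$. Then $9F_t+5K_t\ge8E_t>\eps/32$ for all $t_0\le t\le t_1$. So $F_t<\eps/512$ implies $K_t\ge\eps/512$, that is, $k_t\ge\zeta^2/512$. In both cases of the definition of $h_t$ we obtain
\[
q_t\ge\tfrac12\vartheta\zeta^2-1024k_t-14k_{t+1}.
\]
Regard (\ref{eq:z}) as a linear recursion whose coefficients satisfy (\ref{eq:coef}), and unroll it. Use the lower bound in (\ref{eq:coef}) for the positive input $\frac12\vartheta\zeta^2$. Use the upper bound for $z_{t_0}$ and for the negative inputs. With (\ref{eq:k}), this gives
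\[
\sum_{t=t_0+1}^{t_1}z_t
\ge\frac{\vartheta\zeta^2}2\sum_{j=1}^N\frac{1-(1-\frac54\gamma)^j}{\frac54\gamma}-\frac4\gamma\Big(\frac\gamma{30}+1038\cdot\frac{2\zeta^2}\gamma\Big)
\ge\frac25\vartheta n-1,
\]
where $n:=\zeta^2N/\gamma=10^{-6}\gamma N\ge100(\ell/\vartheta+\vartheta^{-2})$. By the Cauchy--Schwarz inequality and (\ref{eq:k}),
\[
\sum_{t=t_0+1}^{t_1}|p_t|\le\sqrt{2n}\le\tfrac15\vartheta n .
\]
Finally, $\log(a_t/a_{t-1})\ge y_t$. So (\ref{eq:claim}) yields $\log(a_{t_1}/a_{t_0})\ge\frac15\vartheta n-1>\ell$. \qed

\section{Proof of Theorem~\ref{thm:cubic}}\label{app:cubic}

In this section, $O(\cdot)$ hides only absolute constants.

\subsection{A supporting lemma}

Fix a curvature scale $\nu>0$. Define $\omega(x):=x(\rho\|w_*\|+x)/\rho^2$ for $x\ge0$, and
\[
P:=\nu(A_*+\nu I)^{-1},\qquad D(w):=w^\top Pw+\omega(\nu),\qquad D_\nu:=D(w_*),\qquad X(w):=\frac{Pw}{D(w)}.
\]
Roughly, $D(w)$ is the squared length of $w$ in the directions where the curvature of $A_*$ is below $\nu$. Set $\eps(\nu):=10^{-6}\nu D_\nu$. Directly from the definitions,
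\begin{equation}\label{eq:D}
\nu^2/\rho^2\le D_\nu\le(\|w_*\|+\nu/\rho)^2,\qquad\eps(\nu/4)\ge\eps(\nu)/64 .
\end{equation}

\begin{lemma}\label{lem:X}
On the set $\{F\le\eps(\nu)\}$ we have $\|e\|^2\le5D_\nu$ and $|\ip{\nabla f}X-s|\le\nu/4$. On the same set, $\|X\|=O(D_\nu^{-1/2})$ and $X$ is $O(D_\nu^{-1})$-Lipschitz.
\end{lemma}

\begin{proof}
Since $\|w_*\|+2\|w\|\ge\frac12(\|w_*\|+|s|/\rho)$, (\ref{eq:ident}) gives $|s|\,\omega(|s|)\le12F$. We deduce that
\begin{equation}\label{eq:omega}
\omega(|s|)\le0.01D_\nu,\qquad|s|\,\omega(\nu)\le0.12\,\nu D_\nu .
\end{equation}
Indeed, if $|s|\le\nu/100$, both bounds follow from $\omega(\nu)\le D_\nu$. Otherwise, $\omega(|s|)\le1200F/\nu$ and $|s|\,\omega(\nu)\le10^4|s|\,\omega(|s|)\le12\cdot10^4F$, and we use $F\le10^{-6}\nu D_\nu$.

Let $Q:=I-P=A_*P/\nu$. The matrices commute and $e^\top A_*e\le2F$. So for every vector $x$,
\begin{equation}\label{eq:Q}
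e^\top Qe\le2F/\nu,\qquad|e^\top Qx|\le\sqrt{(2F/\nu)\,x^\top Px}.
\end{equation}
Now
\[
D(w)-D_\nu=(\|w\|^2-\|w_*\|^2)-2e^\top Qw_*-e^\top Qe,
\]
and the first term is at most $2\omega(|s|)$ in absolute value. By (\ref{eq:omega}) and (\ref{eq:Q}), $|D(w)-D_\nu|\le0.03D_\nu$. It follows that
\[
\|e\|^2=e^\top Pe+e^\top Qe\le2D(w)+2D_\nu+2F/\nu\le5D_\nu .
\]
Next, (\ref{eq:ident}) gives $\ip{\nabla f}{Pw}-sD(w)=\nu e^\top Qw-s\,\omega(\nu)$. This is at most $0.13\,\nu D_\nu$ in absolute value, and dividing by $D(w)$ gives the second claim.

The last two claims follow from $|D(w)-D_\nu|\le0.03D_\nu$, from $\|P\|_2\le1$ and $\|Pw\|^2\le D(w)$, and from $|D(w)-D(w')|\le(\|Pw\|+\|Pw'\|)\|w-w'\|$.
\end{proof}

\subsection{Guides at every scale}

Let $u_1(w):=w^{(1)}+\eta|b^{(1)}|$. Since $\sigma\ge-L$, for $\eta L\le\frac12$ we have
\begin{equation}\label{eq:u}
-\ip{\nabla f}{\nabla u_1}=-\sigma u_1+(1+\eta\sigma)|b^{(1)}|\ge-\sigma u_1+\tfrac12|b^{(1)}| .
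\end{equation}

\begin{lemma}\label{lem:guides}
There are absolute constants $B\ge2$ and $\vartheta\in(0,1]$ such that the following holds for $\eta L\le\frac12$, with $R:=\sqrt{\eps/(B\nu)}$.

(i) If $\nu\ge\mu$ and $\eps=\eps(\nu)$, there is an $(\eps,R,\vartheta)$-guide with $u=u_1$.

(ii) If $\nu\le\mu$ and $0<\eps\le\eps(\nu)$, there is an $(\eps,R,\vartheta)$-guide with $u\equiv1$.
\end{lemma}

\begin{proof}
It suffices to find a field $V$ on $S=\{F\le\eps\}$ that has norm $O(\sqrt{\nu/\eps})$, is $O(\nu/\eps)$-Lipschitz, and satisfies $G\ge-2\nu$, with $G$ at least a positive absolute constant times $\nu$ where $F\ge\eps/512$. We then take $B$ large and $\vartheta$ small.

(i) Let $\tau:=\eps/(1024\nu)$, which is an absolute constant times $D_\nu$. Define
\[
V(w):=\frac{2e+\tau X(w)}{\|e\|^2+\tau}.
\]
By Lemma~\ref{lem:X}, on $S$ the numerator has norm $O(\sqrt\tau)$ and is $O(1)$-Lipschitz. The denominator is at least $\tau$ and is $O(\sqrt\tau)$-Lipschitz. This gives the required bounds on $V$.

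Lemma~\ref{lem:X} and $\mu\le\nu$ also give $\ip{\nabla f}X\ge\sigma-2\nu$. Together with (\ref{eq:key}) and (\ref{eq:u}), this shows that wherever $u_1>0$,
\[
G\ge\frac{2F+\sigma\|e\|^2+\tau(\sigma-2\nu)}{\|e\|^2+\tau}-\sigma=\frac{2F-2\tau\nu}{\|e\|^2+\tau}\ge-2\nu .
\]
If $F\ge\eps/512=2\tau\nu$, then $G\ge2\tau\nu/(6D_\nu)$, which is an absolute constant times $\nu$.

(ii) Here $\|e\|^2\le2F/\mu\le2\eps/\nu$ on $S$. Define
\[
W:=e-\tfrac12\|e\|^2X,\qquad V:=(\nu/\eps)W .
\]
By Lemma~\ref{lem:X}, $\|W\|=O(\sqrt{\eps/\nu})$ and $W$ is $O(1)$-Lipschitz on $S$. By (\ref{eq:key}),
\[
\ip{\nabla f}W\ge F+\tfrac12\|e\|^2(\sigma-s-\nu/4)=F+\tfrac12\|e\|^2(\mu-\nu/4)\ge F .
\]
Thus $G\ge\nu F/\eps$, which gives both required inequalities.
\end{proof}

\subsection{Proof of part (a)}

Take $c:=(1.2\cdot10^9B)^{-1}$. For $j\ge0$ define
\[
\nu_j:=300L\cdot4^{-j},\qquad\eps_j:=\eps(\nu_j),\qquad R_j:=\sqrt{\frac{\eps_j}{B\nu_j}},\qquad T_j:=2r(2^j-1).
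\]
The friction that Theorem~\ref{thm:guide} assigns to these parameters is
\[
\Gamma_j:=1000\sqrt{B\eta\nu_j}=2^{-j-1}.
\]
On $[T_j,T_{j+1}]$ we have $\Gamma_j/2\le\gamma_t\le\Gamma_j$, and $\Gamma_j(T_{j+1}-T_j)=r$. On this interval we use guide (i) if $\nu_j>\mu$ and guide (ii) otherwise.

\smallskip
\noindent\emph{Smoothness.}
By (\ref{eq:D}), $\sqrt{D_{\nu_j}}\le301L/\rho$ and $R_j\le L/\rho$. By Lemma~\ref{lem:X}, every point within distance $R_j$ of $\{F\le\eps_j\}$ therefore satisfies $\rho\|w\|\le700L$. The Hessian of (\ref{eq:cubic}) has norm at most $\|A\|_2+2\rho\|w\|$ and is $2\rho$-Lipschitz \citep{N08}. So both Hessian conditions of Theorem~\ref{thm:guide} hold. At the same points, $|\eta\sigma|\le\frac18$. Since $\|b\|\le L^2/\rho$, we also have $u_1\le701L/\rho$ there.

\smallskip
\noindent\emph{Initialization.}
We have $\|A_*\|_2\le L$ and $\|w_0\|,\|w_*\|\le L/\rho$. By (\ref{eq:ident}), $E_0=F_0\le\frac52L^3/\rho^2$. By (\ref{eq:D}), $\eps_0\ge27L^3/\rho^2$. Hence $E_0\le\eps_0/4$. Also $y_0=0$, and $u_1(w_0)\ge\eta|b^{(1)}|$ because $w_0^{(1)}\ge0$.

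\smallskip
\noindent\emph{Induction.}
Suppose that the assumptions of Theorem~\ref{thm:guide} on the iterate hold at time $T_j$. If guide (i) is in use, suppose also that $a_{T_j}\ge\frac12\eta|b^{(1)}|$. Let
\[
\ell:=\log\frac{1402L}{\rho\eta|b^{(1)}|}.
\]
For a large enough $C$, the assumption on $r$ gives $r\ge10^8(\ell/\vartheta+\vartheta^{-2})$. So Theorem~\ref{thm:guide} applies on $[T_j,T_{j+1}]$. Its second alternative is impossible: for guide (i) because $u_1\le701L/\rho$, and for guide (ii) because $u$ is constant. Using (\ref{eq:D}), we conclude that
\[
\tfrac78F_{T_{j+1}}\le E_{T_{j+1}}\le\frac{\eps_j}{256}\le\frac{\eps_{j+1}}4,\qquad
y_{T_{j+1}}\ge-\frac{\Gamma_j}{64}=-\frac{\Gamma_{j+1}}{32}.
\]
For guide (i), the lower bound on $a_t$ is preserved too. Indeed, (\ref{eq:u}) and $y_t\ge-\Gamma_j/16$ give
\[
a_{t+1}\ge(1+\beta_ty_t-\eta\sigma(w_t))\,a_t+\tfrac12\eta|b^{(1)}|\ge\tfrac12\eta|b^{(1)}| .
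\]
When we pass from guide (i) to guide (ii), the conditions on $a_t$ and $y_t$ become trivial. We never pass back, since $\nu_j$ decreases. This completes the induction.

For $t\in[T_j,T_{j+1}]$ we now have $F_t\le\eps_j\le\nu_j(\|w_*\|+\nu_j/\rho)^2$. Since $t\le4r\cdot2^j$, we also have $\nu_j\le4800Lr^2/t^2$. This proves the displayed bound in part (a). For the last claim, take $t$ such that $CLr^2/t^2\le\delta/(4\|w_*\|^2)$, and note that this quantity is at most $\rho\|w_*\|$. \qed

\subsection{Proof of part (b)}

Let $\bar\gamma:=\frac1{70}\sqrt{\bar\mu/L}$, which is at most $\frac1{70}$. Choose $J$ with $\Gamma_J/2<\bar\gamma\le\Gamma_J$. Up to time $T_J\le r/\bar\gamma$, the schedule is the same as in part (a). Hence $\frac78F_{T_J}\le E_{T_J}\le\eps_J/4$. For all $t\ge T_J$ we have $\Gamma_J/2\le\gamma_t\le\Gamma_J$. Moreover,
\[
\nu_J=1200L\Gamma_J^2<4800L\bar\gamma^2\le\bar\mu\le\mu .
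\]
So Lemma~\ref{lem:guides}(ii), with $\nu=\nu_J$, supplies a guide at each level $64^{-i}\eps_J$, $i\ge0$. The friction assigned to every one of these guides is $\Gamma_J$.

Apply Theorem~\ref{thm:guide} to them in turn, with $\ell=0$. Each application takes $O(1/\bar\gamma)$ iterations and divides the bound on the energy by $64$. The error stays below the current level throughout. Since $\eps_J\le\bar\mu(\|w_*\|+\bar\mu/\rho)^2$, part (b) follows. \qed

\end{document}
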